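# Sharp Convergence Laws for Federated Learning with Binary Global Model Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coding-enforced secure aggregation makes each round of federated learning (FL) all-or-nothing: the server obtains the exact aggregate or nothing usable. Weng, Ren, Zhao, Xiao and Skoglund gave a non-convex convergence bound for this setting, valid for long training with probability 99.74%. We determine how convergence depends on the outages. For their training rule, we prove a finite-time bound whose leading term has linear speedup and involves neither the outage probability nor the dissimilarity of the clients. In the worst case, this bound is exceeded by a factor $M$ with probability $M^{-\Theta(1/\theta)}$, where $\theta$ is the normalized step size accumulated between two recoveries. We then consider all training rules. For every outage pattern, we find the minimax error up to absolute constants, apart from one window of a dissimilarity parameter. A single rule attains it at every recovery, without knowing the pattern or the horizon.

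## I. Introduction

### A. Backgrounds

Secure aggregation by zero-sum noise requires the masks of all clients to cancel, and link failures can prevent this. The SecCoGC protocol of Weng *et al.* [1] enforces cancellation through a gradient code. A round delivers the exact aggregate with probability $q=1-P_O$. Otherwise, the clients keep training locally.

The main convergence result [1, Theorem 1] concerns $K$ clients, a horizon of $T$ rounds, a local solver $\boldsymbol a$, and the learning rate $\eta=G^{-1}\sqrt{K/T}$. In the notation of Section II, it states that for large $T$, with probability 99.74%,

$$
\frac1{T_s}\sum_{j=1}^{T_s}g_j\le\frac1{T_s}\sum_{j=1}^{T_s}R_jg_j\le \frac{2G\Delta}{\|\boldsymbol a\|_1q\sqrt{KT}}+\frac{2\|\boldsymbol a\|_1(1+P_O)}{q^2}\sqrt{\frac KT}\,(\sigma^2+2\kappa^2). \tag{1}
$$

For every solver, the right side is at least $4\sqrt{G\Delta(\sigma^2+2\kappa^2)/(q^3T)}$, a quantity that does not decrease with $K$. The confidence level comes from a normal approximation. This leaves open the true reliability of the training rule, and the best accuracy that any rule can obtain from a given sequence of recoveries.

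**Table I.** Guarantees under binary recovery. The two middle rows use $\boldsymbol a=(1,\dots,1)$ and a tuned learning rate.

| Result | Training rule | Leading term | Failure probability |
|---|---|---|---|
| [1] | local SGD | $\sqrt{G\Delta(\sigma^2+\kappa^2)/(q^3T)}$ at best | $0.26\%$, asymptotically |
| [2] | local SGD | $\sigma\sqrt{G\Delta/(KIT)}$ | bound in expectation |
| Theorems 1, 2 | local SGD | $\sigma\sqrt{G\Delta/(KIT)}$ | $e^{-\Theta(\sqrt T)}$ |
| Corollary 1 | Section IV | $\sigma\sqrt{G\Delta/(KIT)}$ | $4e^{-qT/32}$ |

### B. Related Works

For **local SGD with irregular communication**, Koloskova *et al.* [2] prove linear speedup in expectation, and Qin *et al.* [3] treat deterministic schedules. Confidence $1-\delta$ can be extracted from such results by Markov's inequality, which costs a factor $1/\delta$. Alternatively, one can bound the longest outage, which puts logarithms of $T/\delta$ into the drift terms. Recent high-probability analyses [4], [5] address the randomness of the gradients. Power laws caused by multiplicative noise go back to Kesten [6] and are known for SGD [7]. In our case they arise from outages alone, with exact gradients.

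For **optimality among all algorithms**, the closest results assume regular communication. With identical clients, the better of minibatch and single-machine SGD is optimal up to logarithms. This holds with acceleration for convex objectives [8], and among zero-respecting algorithms for non-convex ones [9], [10]. With unrestricted dissimilarity, minibatch SGD is optimal in the non-convex case [9]. Patel *et al.* [11] give a lower bound under bounded dissimilarity, whose heterogeneity term is at most of order $\kappa^2$ divided by the number of communications. Luo *et al.* [12] show a gain from local steps under weak convexity. Tyurin [13] allows arbitrary computation speeds, whereas we allow arbitrary communication times.

### C. Our Contributions

**(C1)** For the algorithm and assumptions of [1], Theorem 1 improves the dependence of (1) on $K$, $q$ and $\kappa$, and holds in finite time. The known in-expectation rate, plus a term of order $\sigma^2/(IT)$, is obtained with confidence $1-e^{-\Omega(\sqrt T)}$ and no logarithmic loss.

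**(C2)** Theorem 2 shows that the resulting power-law tail is sharp. One noiseless three-dimensional instance with a quadratic global objective attains it.

**(C3)** Theorem 3 gives the minimax error for every outage pattern, over all randomized first-order algorithms, and an anytime rule that attains it. The bounds match up to constants except in the window of Remark 4.

## II. System Model and Preliminaries

### A. Federated Learning

There are $K\ge2$ clients with objectives $\mathcal L_k:\mathbb R^D\to\mathbb R$, and $\mathcal L=\frac1K\sum_k\mathcal L_k$. A round has $I$ local steps. In each step, each client evaluates one stochastic gradient on a fresh independent sample. We use the assumptions of [1].

**Assumption 1 (Smoothness).** Each $\nabla\mathcal L_k$ is $G$-Lipschitz and $\mathcal L_k\ge\mathcal L^\star$. The initial model satisfies $\mathcal L(\Theta^0)-\mathcal L^\star\le\Delta$, where $\Delta>0$.

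**Assumption 2 (Noise).** The stochastic gradients are unbiased, with variance at most $\sigma^2$.

**Assumption 3 (Dissimilarity).** Everywhere, $\frac1K\sum_k\|\nabla\mathcal L_k\|^2\le\beta^2\|\nabla\mathcal L\|^2+\kappa^2$, where $\beta\ge1$.

With $\gamma=\beta^2-1$, the last condition reads

$$
\frac1K\sum_k\|\nabla\mathcal L_k-\nabla\mathcal L\|^2\le\gamma\|\nabla\mathcal L\|^2+\kappa^2. \tag{2}
$$

It is stated in [1] for all client weights, but used there only for uniform weights.

The letters $c,C$ denote positive absolute constants that may change between statements. The symbol $\asymp$ denotes equality up to such constants.

### B. Recovery Model

The $j$-th *gap* consists of the $R_j$ rounds between recoveries $j-1$ and $j$. Failed rounds convey no usable information, and clients learn when a recovery occurs. Outages are independent of the samples.

Under *Bernoulli outages*, the $R_j$ are independent and geometric with mean $1/q$. Training stops at recovery $T_s=\min\{m:\sum_{j\le m}R_j\ge T\}$. We write $n=qT$ and assume $n\ge1$.

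### C. Local SGD

In the rule of [1], step $i$ of each round has size $\eta a_i$, where $\boldsymbol a\ge0$ and $\boldsymbol a\ne0$. At recovery $j$, the updates accumulated over the gap are aggregated, so all local models are replaced by their average $\Theta^j$. As in (1), put

$$g_j=\mathbb E\|\nabla\mathcal L(\Theta^{j-1})\|^2,$$

where the expectation is over the samples, given the gaps.

## III. Convergence Analysis of Local SGD

### A. Statistics of the Gaps

**Lemma 1.** Under Bernoulli outages, with probability at least $1-4e^{-n/32}$,

$$
\frac n2\le T_s\le3n,\qquad \sum_{j\le T_s}R_j\le2T,\qquad \sum_{j\le T_s}\min\{1,qR_j\}\ge\frac n{16}.
$$

*Proof.* Since $T_s-1$ is binomial with parameters $(T-1,q)$, Chernoff's bounds show that the first claim fails with probability at most $e^{-n/8}+e^{-n/3}$. The second fails with probability at most $(1-q)^T\le e^{-n}$. Finally, $\Pr(qR_j\ge\frac12)\ge\frac12$. Hence at least $n/8$ of the first $\lceil n/2\rceil$ gaps have $qR_j\ge\frac12$, except with probability $e^{-n/32}$. ∎

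### B. The Tail of the Optimization Error

Define

$$
\theta=\frac{\eta G\|\boldsymbol a\|_1}{q},\qquad \nu=\frac{\eta G\|\boldsymbol a\|_2^2}{\|\boldsymbol a\|_1},\qquad
\mathcal B=\frac{G\Delta+\nu\sigma^2}{n\theta}+\nu\sigma^2\Big(\frac1K+\theta\Big)+\theta^2\kappa^2 .
$$

**Theorem 1.** Consider local SGD under Bernoulli outages and Assumptions 1–3. If $\beta\theta\le c$, then for every $M\ge1$,

$$
\Pr\Big[\frac1{T_s}\sum_{j=1}^{T_s}(1+qR_j)\,g_j>CM\mathcal B\Big]\le M^{-c/\theta}+4e^{-n/32}. \tag{3}
$$

If $\theta\le c$ and $n\theta^3\le1$, then (3) holds without Assumption 3, with the term $\theta^2\kappa^2$ deleted.

*Proof.* See Appendix A. ∎

**Theorem 2.** For all $K\ge2$ and $G,\Delta>0$, there is an instance of Assumptions 1–3 with $D=3$, $\sigma=\kappa=0$, $\beta\le C$ and quadratic $\mathcal L$ that has the following property. For every solver, learning rate, horizon and $P_O\in(0,1)$ with $\theta\le c$,

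$$
\Pr\Big[\frac1{T_s}\sum_{j=1}^{T_s}g_j>M\mathcal B\Big]\ge M^{-C/(\theta P_O)}\qquad\text{whenever }2\le M\le e^{cn\theta}.
$$

*Proof.* See Appendix B. ∎

**Remark 1 (Comparison with (1)).** For the learning rate of [1] and fixed remaining parameters,

$$
\mathcal B=\frac{G\Delta+\|\boldsymbol a\|_2^2\sigma^2}{\|\boldsymbol a\|_1\sqrt{KT}}+O(1/T),\qquad \frac1\theta=\frac{q\sqrt{T/K}}{\|\boldsymbol a\|_1}.
$$

The left and middle expressions of (1) are therefore $O(\mathcal B)$ and $O(\mathcal B/q)$, except with probability $e^{-c/\theta}+4e^{-n/32}$. By Theorem 2, the order $1/\theta$ of the exponent cannot be improved when $P_O$ is bounded away from zero. Also $n\theta^3\to0$, so Assumption 3 is unnecessary for large $T$.

**Remark 2 (Cost of confidence).** Take $\boldsymbol a=(1,\dots,1)$ and $M=e$, and minimize $\mathcal B$ over $\theta\le c/(\beta+\ln(1/\delta))$. With probability at least $1-\delta-4e^{-n/32}$, the error is at most a constant times

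$$
\sigma\sqrt{\frac{G\Delta}{KIT}}+\Big(\frac{G\Delta}{n}\Big)^{2/3}\Big(\kappa^2+\frac{q\sigma^2}I\Big)^{1/3}+\frac{(\beta+\ln(1/\delta))G\Delta}{n}+\frac{\sigma^2}{IT}.
$$

## IV. An Anytime Training Rule

The heavy tail in Theorem 2 comes from unchecked local training during long gaps. The following rule limits local training to what the parameters justify. It uses $G,\Delta,\sigma,\beta,\kappa$ and a public random seed.

For a target error $\varepsilon$, put

$$
s=\sigma^2/\varepsilon,\qquad \rho=\gamma+\kappa^2/\varepsilon,\qquad b_\ell=\max\{1,\lceil4^\ell s\rceil\}.
$$

A positive number divided by zero is read as $+\infty$.

*Pieces.* A piece is a run of local steps without communication, starting from a common model $x$. It maintains a successor $x^+$, a candidate $\hat x$ and a weight $w$, and can be stopped after any step.

1. For the first $b_0$ steps, all clients sample gradients at $x$. After $N\le b_0$ steps, set $w=\min\{1,KN/s\}$, $\hat x=x$ and $x^+=x-w\bar g/G$, where $\bar g$ is the mean of the $KN$ gradients.
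2. If $K\rho\le\frac12$, client 1 then runs SGD from $x$ with step size $1/G$ and batch size $b_0$. Whenever it completes an iteration $m\ge2$, set $w=m$ and $x^+=x_m$, and draw $\hat x$ uniformly from $x_0,\dots,x_{m-1}$.
3. If $K\rho>\frac12$, the clients instead go through the levels $\ell=2,4,8,\dots$ that satisfy $4^\ell\rho\le1$, and then wait. At level $\ell$, each client runs $\ell$ SGD iterations from $x$ with step size $1/G$ and batch size $b_\ell$. On completion, set $w=\ell$ and $x^+=\bar x_\ell$, and draw $\hat x$ uniformly from $\bar x_0,\dots,\bar x_{\ell-1}$. Bars denote averages over clients.

*Phases.* Phase $m=0,1,\dots$ starts from $\Theta^0$ with target $2^{-m}G\Delta$. At a recovery, the current piece stops and the next starts from its successor. The phase ends as soon as the weights of its pieces total at least $2^m$, even inside a gap. Its result is the candidate of one of its pieces, drawn with probability proportional to the weight. The next phase starts immediately, which needs no communication because $\Theta^0$ is public.

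*Output.* At each recovery, the server outputs the result of the last completed phase, or $\Theta^0$ if there is none.

**Remark 3 (Compatibility with SecCoGC).** The successor and the output are sums of vectors held by the clients. Each round thus requires one aggregation of length $2D$, and the code and masks are constructed as in [1]. In step 2, the sum equals a single client's iterate. If this is undesirable, step 3 can always be used, and the upper bound below then holds with the logarithmic branch of (4).

## V. Minimax Analysis for Arbitrary Outage Patterns

Fix a finite pattern $\mathbf R=(R_1,R_2,\dots)$. A general algorithm may be randomized, may know $\mathbf R$, and may query gradients at arbitrary points. A response is *visible* to a query if it was obtained earlier by the same client, or by any client in an earlier gap. Each query may depend on all visible responses, and the output $\hat\Theta$ may depend on all responses. Define

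$$
\mathcal M(\mathbf R)=\sup_D\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla\mathcal L(\hat\Theta)\|^2,
$$

where the instances satisfy Assumptions 1–3.

The number of useful descent steps in a gap of $N$ local steps will turn out to be of order

$$
\pi_\varepsilon(N)=\min\Big\{\frac{KN}s,\ N,\ \lambda\Big\},\qquad
\lambda=\begin{cases}1+N/s,&K\rho\le\frac12,\\ \log_2\big(2+\min\{N/s,\,1/\rho\}\big),&K\rho>\frac12.\end{cases} \tag{4}
$$

Since $\log_2(2+x)\le1+x$, this quantity is nondecreasing in $\varepsilon$ and nonincreasing in $\gamma$. It is nondecreasing in $N$, while $\pi_\varepsilon(N)/N$ is nonincreasing, so it is subadditive. Put

$$
\varepsilon_\gamma(\mathbf R)=\inf\Big\{\varepsilon>0:\ \varepsilon\Big(1+\sum_j\pi_\varepsilon(IR_j)\Big)\ge G\Delta\Big\}. \tag{5}
$$

**Lemma 2.** A piece stopped after $N$ steps satisfies $\pi_\varepsilon(N)\le9w$ and, given $x$,

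$$
\mathbb E\mathcal L(x^+)\le\mathcal L(x)-\frac w{12G}\Big(\mathbb E\|\nabla\mathcal L(\hat x)\|^2-9\varepsilon\Big). \tag{6}
$$

**Theorem 3.** There is an absolute constant $A$ such that, for every pattern,

$$
A^{-1}\varepsilon_{\gamma/A}(\mathbf R)\le\mathcal M(\mathbf R)\le C\varepsilon_\gamma(\mathbf R).
$$

The rule of Section IV attains the upper bound for all patterns simultaneously. Moreover, $\mathcal M(\mathbf R)\asymp\varepsilon_\gamma(\mathbf R)$ if $K\gamma\notin(\frac14,\frac A2]$ or if $\varepsilon_\gamma(\mathbf R)\le K\kappa^2$.

*Proof.* Appendix C proves Lemma 2 and the upper bound. Appendix D proves the lower bound, and Appendix E the last claim. ∎

**Corollary 1.** Let $\mu=\gamma+n(\kappa^2+q\sigma^2/I)/(G\Delta)$. Let $\mathcal S=K\kappa^2+\sigma\sqrt{G\Delta/(IT)}$ if $K\gamma\le\frac14$, and $\mathcal S=\infty$ otherwise. Under Bernoulli outages, with probability at least $1-4e^{-n/32}$, the rule of Section IV has error at most a constant times

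$$
\min\Bigg\{G\Delta,\ \ \sigma\sqrt{\frac{G\Delta}{KIT}}+\frac{G\Delta}{IT}+\min\Big\{\frac{G\Delta}{qT\log_2(2+1/\mu)},\ \mathcal S\Big\}\Bigg\}. \tag{7}
$$

If $K\gamma\notin(\frac14,\frac A2]$, then on the same event $\mathcal M(\mathbf R)$ is of order (7).

*Proof.* See Appendix E. ∎

**Remark 4 (Limits of the converse).** When $\frac14<K\gamma\le\frac A2$ and $K\kappa^2<\varepsilon_\gamma$, the two bounds may fall on different branches of (4). We do not determine the rate there. The converse uses high dimension and the uniform-weight form of Assumption 3.

**Remark 5 (Role of bursts).** If $\kappa^2\ge\varepsilon$, then $\pi_\varepsilon(IR)\asymp\min\{1,KIR\varepsilon/\sigma^2\}$. A gap is fully useful up to length $\sigma^2/(KI\varepsilon)$, and further waiting changes its value by at most a constant factor. The order of the gaps is irrelevant, and no independence or moment condition is needed.

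## VI. Conclusion

Under binary recovery, local SGD achieves linear speedup with failure probability $e^{-\Theta(\sqrt T)}$, and its worst-case error has a power-law tail of index $\Theta(1/\theta)$. A different local rule on the same aggregation protocol lowers the failure probability to $e^{-\Omega(qT)}$. Outside the window of Remark 4, that rule is minimax optimal for each outage pattern separately.

## Appendix A. Proof of Theorem 1

Rescale so that $G=1$ and $\mathcal L^\star=0$, and let training continue indefinitely. Given the gaps, put

$$V_j=\mathbb E\mathcal L(\Theta^j),\qquad u_j=\frac1K\sum_k\mathbb E\|\nabla\mathcal L_k(\Theta^{j-1})\|^2.$$

Assumption 1 gives $\|\nabla\mathcal L_k\|^2\le2\mathcal L_k$, so $g_j\le u_j\le2V_{j-1}$. These three quantities depend only on $R_1,\dots,R_{j-1}$.

### A. One Gap

Fix $j$, and write $x=\Theta^{j-1}$, $g=g_j$, $u=u_j$ and $Z=qR_j$. The step sizes $\eta_i$ in the gap satisfy $\sum\eta_i=H:=\theta Z$ and $\sum\eta_i^2=H\nu$.

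Let $d_i$ be the root mean square, over clients and samples, of the distance from the $i$-th local iterate to $x$. Then

$$d_i\le H\sqrt u+\sigma\sqrt{H\nu}+\sum_{l<i}\eta_ld_l .$$

Gronwall's inequality gives $d_i\le d:=e^H(H\sqrt u+\sigma\sqrt{H\nu})$. Thus $\Theta^j-x$ is the sum of $-H\nabla\mathcal L(x)$, a drift of mean square at most $H^2d^2$, and conditionally centered noise of variance at most $H\nu\sigma^2/K$. By smoothness,

$$
V_j\le V_{j-1}-Hg+Hd\sqrt g+\tfrac32\big(H^2g+H^2d^2+H\nu\sigma^2/K\big).
$$

Use $d\sqrt g\le g/4+d^2$ and $\frac32H^2g\le\frac14Hg+\frac94H^3u$. For a gap of any length, this gives

$$
V_j\le V_{j-1}-\tfrac12Hg+W,\qquad W=Ce^{3H}\big(H^3u+\nu\sigma^2(H^2+H/K)\big). \tag{8}
$$

### B. Moments of Order $1/\theta$

Expectations are now over the gaps. Define

$$Y_j=V_j+\nu\sigma^2+\frac\theta8\sum_{i\le j}(1+qR_i)g_i .$$

Condition on the first $j-1$ gaps, and write $Y=Y_{j-1}$. By (8),

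$$0\le Y_j\le Y+X,\qquad X=\theta g(1-3Z)/8+W.$$

If $Y=0$ then $X=0$, so assume $Y>0$. Put $w=\theta^3u+\nu\sigma^2(\theta^2+\theta/K)$. Since $g\le u\le2Y$ and $\nu\sigma^2\le Y$,

$$
|X|\le C(1+Z)^3e^{3\theta Z}(\theta g+w),\qquad \theta g+w\le6\theta Y,
$$

$$
1+|X|/Y\le1+C\theta+CHe^{4H}\le e^{C'\theta(1+Z)}.
$$

Also $\mathbb EZ=1$ and $\Pr(Z>1+t)\le e^{-t}$. Hence $\mathbb EX\le-\theta g/4+Cw$ for small $\theta$.

Take $p=2c/\theta\ge2$. For $t\ge-1$, Taylor's theorem gives $(1+t)^p\le1+pt+p^2t^2(1+|t|)^p$. If $c$ is small, the expectation of $(1+Z)^6e^{6\theta Z+C'p\theta(1+Z)}$ is bounded by an absolute constant. Taking $t=X/Y$, we obtain

$$
\begin{aligned}
\mathbb E(Y+X)^p&\le Y^p+pY^{p-1}\big[-\theta g/4+Cw+Cp\theta(\theta g+w)\big]\\
&\le Y^p+pY^{p-1}\big[-\theta g/8+Cw\big].
\end{aligned} \tag{9}
$$

Under Assumption 3, $u\le\beta^2g+\kappa^2$. Since $\beta\theta\le c$, the last bracket is at most

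$$b=C\theta^3\kappa^2+C\nu\sigma^2(\theta^2+\theta/K).$$

So (9) is at most $(Y+b)^p$, and Minkowski's inequality gives $\|Y_j\|_p\le\|Y_{j-1}\|_p+b$. For $J=\lfloor3n\rfloor$, it follows that $\|Y_J\|_p\le Cn\theta\mathcal B$.

Without Assumption 3, we use $u\le2Y$, in the manner of [14]. The recursion becomes $\|Y_j\|_p\le(1+C\theta^3)\|Y_{j-1}\|_p+b$ with $\kappa=0$. When $n\theta^3\le1$, the same conclusion follows.

On the event of Lemma 1, the average in (3) is at most $16Y_J/(n\theta)$. Markov's inequality for $Y_J^p$ completes the proof. ∎

## Appendix B. Proof of Theorem 2

### A. The Instance

Let $L(x)=\frac12\|x\|^2$ on $\mathbb R^3$, with initial point $e_1$. Consider the segments

$$\Sigma_\pm=\{(1-t,\pm t,0):0\le t\le7\},\qquad \Sigma=\Sigma_+\cup\Sigma_-.$$

Fix a smooth positive function $\omega$ with bounded second derivative, such that $\omega(t)=(t-1)^2-\frac12$ for $t\le\frac18$, $\omega'<0$ on $(-\infty,7)$, and $\omega'(7)=0$. Write $x=(1-t,\pm t,0)+y$ with $y$ orthogonal to the direction of $\Sigma_\pm$, and set

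$$U_\pm(x)=\omega(t)+\tfrac12\|y\|^2 .$$

Near $e_1$ we have $U_\pm=L\mp x_2$. The formulas $\varphi=U_+-L$ near $\Sigma_+$ and $\varphi=L-U_-$ near $\Sigma_-$ therefore define one smooth function near $\Sigma$.

On $\Sigma$ we have $0<\omega(t)<(1-t)^2+t^2=2L$, so $|\varphi|<L$. For a small absolute $r$, multiply $\varphi$ by a smooth cutoff with values in $[0,1]$, equal to 1 within distance $r$ of $\Sigma$ and to 0 beyond distance $2r$. Then $|\varphi|\le L$ everywhere.

Let $\Lambda=12\lfloor K/2\rfloor/K\in[4,6]$ and $\mathcal Tx=-\Lambda(x_1,x_3,x_2)$. Put

$$\varphi^*(x)=\sum_{j\ge0}\Lambda^{2j}\varphi(\mathcal T^{-j}x).$$

The sets $\Sigma$ and $\mathcal T\Sigma$ are at distance at least 1. Norms on $\Sigma$ lie in $[0.7,10]$, which separates copies whose indices differ by two or more. For small $r$, the summands thus have disjoint supports that avoid a neighborhood of the origin.

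Assign each of $L+\varphi^*$ and $L-\varphi^*$ to $\lfloor K/2\rfloor$ clients. If a client remains, assign it $L$. These objectives are nonnegative, have mean $L$, and are $G_0$-smooth for an absolute $G_0\ge\max\{1,\sup|\omega''|\}$. Their gradients vanish at 0, so Assumption 3 holds with $\beta=G_0$ and $\kappa=0$.

Rescale the domain and values to obtain smoothness $G$ and initial gap $\Delta$. In the original coordinates, the step sizes are $\eta Ga_i/G_0\le1/G_0$. The squared gradient of the rescaled global objective is $2G\Delta\|x\|^2/G_0$.

### B. Growth over Long Gaps

Let $H_j=\theta qR_j$, and start a gap within distance $r$ of $e_1$. Gradient descent on $U_\pm$ contracts $y$ and moves $t$ monotonically toward 7, so it stays within distance $r$ of $\Sigma_\pm$. Outside any neighborhood of 7, the speed $|\omega'|$ on $t<7$ is bounded below.

Hence there is an absolute $H_0$ such that, if $H_j\ge H_0$, the two groups end within distance $r$ of $(-6,\pm7,0)$, and the remaining client ends within distance $r$ of 0. The average is then within distance $r$ of $\mathcal Te_1$. By self-similarity, $m$ initial gaps of this kind give $\|\Theta^m\|\ge4^m/2$.

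A gap with $H_j\le\frac14$ moves the global model $x$ by at most $(e^{H_j}-1)\|x\|\le2H_j\|x\|$. So the norm stays above $4^m/4$ as long as the subsequent $H_j$ sum to at most $\frac14$.

### C. Probability

Since $\ln(1/P_O)\le q/P_O$, we have $\Pr(H_j\ge H_0)\ge e^{-H_0/(\theta P_O)}$. Given this event, memorylessness and Markov's inequality give $H_j\le H_0+1$ with probability at least $\frac12$.

Suppose $H_1,\dots,H_m\in[H_0,H_0+1]$ and $m(H_0+1)+1\le n\theta$. Let $l=\lfloor1/(16\theta)\rfloor$. By two applications of Markov's inequality, with conditional probability at least $\frac12$, the next $l$ values $H_j$ sum to at most $\frac14$ and $T_s\le m+1+4n\le6n$. All these gaps end before round $T$. Therefore

$$\frac1{T_s}\sum_{j\le T_s}g_j\ge\frac{c\,l\,16^mG\Delta}{n}\ge c'16^m\mathcal B .$$

The right side exceeds $M\mathcal B$ for some $m\le C\ln M$. The restriction $2\le M\le e^{cn\theta}$ ensures $m(H_0+1)+1\le n\theta$. The event has probability at least $2^{-m-1}e^{-mH_0/(\theta P_O)}\ge M^{-C/(\theta P_O)}$. ∎

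## Appendix C. Proofs of Lemma 2 and the Upper Bound

### A. The Descent Inequality

In step 1, $w\le1$ and $w\sigma^2/(KN)\le\varepsilon$. Smoothness gives an expected decrease of at least $\frac w{2G}(\|\nabla\mathcal L(x)\|^2-\varepsilon)$, which implies (6).

For the other steps, write the smoothness inequality as

$$
\mathcal L(y)\le\mathcal L(z)-\frac{\|\nabla\mathcal L(z)\|^2}{2G}+\frac G2\big\|y-z+\nabla\mathcal L(z)/G\big\|^2. \tag{10}
$$

In step 2, (2) gives $\|\nabla\mathcal L_1-\nabla\mathcal L\|^2\le\frac12\|\nabla\mathcal L\|^2+\frac12\varepsilon$, and the batch variance is at most $\varepsilon$. By (10), each iteration decreases $\mathcal L$ in expectation by at least $(\|\nabla\mathcal L\|^2-3\varepsilon)/(4G)$. Summing gives (6).

In step 3, let $z_i$ be exact gradient descent on $\mathcal L$ from $x$ with step size $1/G$, and let $S=\sum_{i<\ell}\|\nabla\mathcal L(z_i)\|^2$. Let $d_i$ be the root mean square distance of the clients' iterates from $z_i$. Applying (2) at $z_i$ gives

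$$
Gd_{i+1}\le2Gd_i+\zeta_i,\qquad \zeta_i^2=\gamma\|\nabla\mathcal L(z_i)\|^2+\kappa^2+\sigma^2/b_\ell .
$$

Since $d_0=0$, Cauchy–Schwarz yields

$$G^2\sum_{i\le\ell}d_i^2\le\tfrac12\,4^\ell\sum_{i<\ell}\zeta_i^2\le\tfrac12(S+2\ell\varepsilon).$$

Apply (10) along $z_0,\dots,z_{\ell-1},\bar x_\ell$ to get $\mathbb E\mathcal L(x^+)\le\mathcal L(x)-(S-2\ell\varepsilon)/(4G)$. Smoothness also gives $\ell\,\mathbb E\|\nabla\mathcal L(\hat x)\|^2\le3S+2\ell\varepsilon$. Together these imply (6).

### B. The Weight

If $N\le b_0$, then $\pi_\varepsilon(N)\le\min\{3,KN/s\}\le3w$. In step 2, $\pi_\varepsilon(N)\le3N/b_0\le9w$.

In step 3, level $2w$ is either forbidden or unfinished. If it is forbidden, then $1/\rho<16^w$. If it is unfinished, then $N\le4wb_{2w}\le8w\max\{1,16^ws\}$. In both cases,

$$\pi_\varepsilon(N)\le\max\{8w,\log_2(2+8w16^w)\}\le9w.$$

This proves Lemma 2.

### C. Summing over Phases

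Given the pattern, all weights and phase boundaries are deterministic. Summing (6) over a completed phase with target $\varepsilon$ shows that its result has error at most $9\varepsilon+12\varepsilon$.

Let $m$ be the first uncompleted phase and $\varepsilon=2^{-m}G\Delta$. The output has error at most $42\varepsilon$. For $m=0$, this follows from $\|\nabla\mathcal L(\Theta^0)\|^2\le2G\Delta$.

One local step raises a weight $w$ to at most $2w+1$, so phase $i$ has total weight at most $3\cdot2^i$. Subadditivity, monotonicity in the target, and Lemma 2 give

$$1+\sum_j\pi_\varepsilon(IR_j)\le1+9\sum_{i\le m}3\cdot2^i\le55\cdot2^m .$$

By (5), $\varepsilon_\gamma(\mathbf R)\ge\varepsilon/55$, which proves the upper bound. ∎

## Appendix D. Proof of the Lower Bound in Theorem 3

The chain function and the random rotation are adapted from [15], and the rare-event oracle from [16]. Splitting a hard function among clients goes back to [17]. Requiring several coordinates to be found before advancing is in the spirit of [18].

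The additional device is a private direction for each client, mixed into the chain with a weight that doubles at each link. A discrepancy of size $2^{-\ell}$ then hides the $\ell$-th link.

### A. One Block

Let $\Psi$ be smooth and nondecreasing, equal to 0 on $(-\infty,\frac12]$ and to 1 on $[1,\infty)$. Let $\Phi$ be the standard normal distribution function, and $c_0=\Phi'(1)$.

A block of length $\ell\ge1$ has coordinates $z=(u,v)$, where $u\in\mathbb R^\ell$ and $v=(v_1,\dots,v_K)$ with $v_k\in\mathbb R^{\ell-1}$. With $u_0=1$, put

$$
f(z)=\ell+\sum_{i=1}^\ell\big[\Psi(u_{i-1})\Phi(u_i)-\Psi(-u_{i-1})\Phi(-u_i)\big].
$$

Then $0\le f\le2\ell$, $0\le\partial_{u_i}f\le C$ and $\|\nabla^2f\|\le C$. If $|u_{i-1}|,|u_i|\le\frac12$, then $\partial_{u_i}f=0$. If $i$ is the first index with $|u_i|<1$, then $\partial_{u_i}f\ge c_0$.

Let $\vartheta=2^{-\ell}$, and define

$$S_k=\{z:\ u_\ell=0,\ \ v_m=0\ (m\ne k),\ \ v_{k,i}=2^i\vartheta u_i\ (i<\ell)\}.$$

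Let $P_k$ and $Q_k$ project onto $S_k$ and $S_k^\perp$. Put $\tau_k=\|v_k\|/\sqrt{1+\|v\|^2}$, so that $\sum_k\tau_k^2\le1$.

**Lemma 3.** There are smooth functions $h_k^0,h_k^1$, with Hessians bounded by $C$, such that

$$|h_k^0|+\|\nabla h_k^0\|\le C\vartheta,\qquad |h_k^1|+\|\nabla h_k^1\|\le C\tau_k,$$

and $f+h_k^0+h_k^1=f\circ P_k$ within distance $\vartheta/2$ of $S_k$.

*Proof.* Let $r=(\vartheta^2+\tau_k^2)^{1/2}$. This function is 1-Lipschitz, with $\|\nabla r^2\|\le2\tau_k$ and $\|\nabla^2r^2\|\le C$.

Take $z\in S_k$, and let $i\ge0$ be the last index with $|u_i|>\frac12$. Then $\nabla f(z)$ involves only $u_1,\dots,u_{i+1}$. The unit vector of $u_l$ is within distance $2^l\vartheta$ of $S_k$, so $\|Q_k\nabla f(z)\|\le C2^i\vartheta$. If $i\ge1$, then $\|v_k\|\ge2^{i-1}\vartheta$, and on $S_k$ we have $\tau_k\ge\min\{1,\|v_k\|\}/\sqrt2$. In all cases,

$$\|Q_k\nabla f\|\le Cr\quad\text{on }S_k. \tag{11}$$

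The function $d=f\circ P_k-f$ has bounded Hessian. On $S_k$ it vanishes and has gradient $-Q_k\nabla f$. Where $\|Q_kz\|\le r(z)$, we have $r(P_kz)\le2r(z)$, so (11) gives $|d|\le Cr^2$ and $\|\nabla d\|\le Cr$. Put

$$h=d\cdot\big(1-\Psi(\|Q_kz\|^2/r^2)\big).$$

The second factor is supported in that region, and its first two derivatives are bounded by $C/r$ and $C/r^2$. Hence $|h|\le Cr^2$, $\|\nabla h\|\le Cr$ and $\|\nabla^2h\|\le C$. Also $h=d$ where $\|Q_kz\|\le\vartheta/2$.

Take $h_k^0=h\vartheta^2/r^2$ and $h_k^1=h\tau_k^2/r^2$. The first two derivatives of $\vartheta^2/r^2=1-\tau_k^2/r^2$ are bounded by $2\vartheta^2\tau_k/r^4$ and $C/r^2$. The product rule gives the stated bounds. ∎

### B. Dividing Time into Epochs

Fix $\bar\varepsilon<\varepsilon_{\gamma/A}(\mathbf R)$. For the rest of this appendix, $s,\rho,\lambda,\pi$ are evaluated at $\bar\varepsilon$ and $\gamma/A$.

We divide the local steps into consecutive epochs $e=1,\dots,E$. Each has a length parameter $\ell_e$ and a probability $p_e$, with the following properties.

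- **(a)** At most $1/(8p_e)$ samples of epoch $e$ are visible to any query of that epoch.
- **(b)** If $p_e>0$, then $4^{-\ell_e}(1-p_e)/p_e\le8s$. If $p_e=0$, then $\ell_e\ge2$ and $4^{-\ell_e}\le\rho$.
- **(c)** If $\ell_e\ge2$, then the epoch lies in one gap and $1/K\le2\rho$.

Call a gap of $N$ steps *short* if $KN\le s/2$. For such a gap, $\pi=KN/s$. Group each maximal run of short gaps into epochs, closing an epoch once it contains more than $s/2$ samples from all clients together. Each epoch contains at most $s$ samples. Use $\ell_e=1$ and $p_e=1/(8s)$. A run yields at most $1+2\sum\pi$ epochs, the sum being over its gaps.

Every other gap has $\lambda\le1+N/s\le3KN/s$, and so $\pi\ge\frac13\min\{N,\lambda\}\ge\frac13$. There are three cases.

1. If $N\le\lambda$, make each step an epoch, with $\ell_e=p_e=1$.
2. If $N>\lambda$ and $K\rho\le\frac12$, then $s>1$. Cut the gap into at most $\lambda$ epochs of at most $\lceil s\rceil$ steps, with $\ell_e=1$ and $p_e=1/(8s)$.
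3. If $N>\lambda$ and $K\rho>\frac12$, use one epoch with $\ell_e=\lceil\lambda\rceil+1$, so that $4^{\ell_e}\ge\min\{N/s,1/\rho\}$. Take $p_e=0$ if $1/\rho\le N/s$, and $p_e=1/(8N)$ otherwise.

Properties (a)–(c) hold in each case. The number of runs exceeds the number of other gaps by at most one. Therefore

$$
1+\sum_e\ell_e\le C\Big(1+\sum_j\pi(IR_j)\Big)\le CG\Delta/\bar\varepsilon. \tag{12}
$$

### C. The Global Objective

Stage $e\le E$ consists of a scalar $t_e$ and $B$ blocks $z_{e,b}$ of length $\ell_e$. The even integer $B$ is chosen below. Add a last scalar $t_{E+1}$, with $\ell_{E+1}=1$. For block functions $\phi_b$, write

$$\langle\phi_b\rangle_e=\frac1B\sum_b\phi_b(\sqrt B\,z_{e,b}).$$

This function has squared gradient norm $\langle\|\nabla\phi_b\|^2\rangle_e$, and Hessian norm at most $\max_b\sup\|\nabla^2\phi_b\|$.

Define gates by $\Gamma_0=1$ and

$$\Gamma_e=\Psi(4y_e-\tfrac52),\qquad y_e=\langle\Psi(|u_{\ell_e}|)\rangle_e .$$

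Thus $\Gamma_e=0$ when $y_e\le\frac34$, and $\Gamma_e=1$ when $y_e\ge\frac78$. Define $\varrho_e$ by $\varrho_e(0)=0$ and $\varrho_e'(t)=\Psi(|t|)(1-\Psi(t-\ell_e))$. With $c_1=c_0/(8\|\Psi'\|_\infty^2)$, set

$$
F=-\sum_{e=1}^{E+1}\big[c_1\Gamma_{e-1}\Phi(t_e)+\varrho_e(t_e)\big]-\sum_{e=1}^E\Psi(t_e/\ell_e)\langle f\rangle_e .
$$

Each summand involves at most two consecutive stages and has bounded Hessian. For the last sum, this uses $f\le2\ell_e$ and $\|\nabla f\|\le C\sqrt{\ell_e}$. Hence $F$ is $C$-smooth. Its gradient is bounded, $F(0)\le0$, and $F\ge-C(1+\sum\ell_e)$.

**Lemma 4.** If $t_{E+1}\le1$ at a point $z$, there is a vector $w$ with $\|w\|\le1$, $w^\top z\le\ell_{\max}:=\max_e\ell_e$, and $w^\top\nabla F(z)\le-c_2$. Here $c_2>0$ is absolute.

*Proof.* Let $e$ be the first index with $\Gamma_e<1$, or $E+1$ if there is none. Then $\Gamma_{e-1}=1$, and every term of $F$ is nonincreasing in $t_e$. If $t_e\le\ell_e$, then $\partial_{t_e}F\le-c_1c_0$. In this case take the unit vector of $t_e$.

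Otherwise $e\le E$, $\Psi(t_e/\ell_e)=1$ and $y_e<\frac78$. More than $B/8$ blocks then satisfy $|u_{\ell_e}|<1$ in scaled coordinates. In each of them, select the first coordinate with $|u_i|<1$. The corresponding partial derivative of $F$ is at most $-c_0/(2\sqrt B)$, since the gate contributes at most $c_0/(2\sqrt B)$. Let $w$ equal $B^{-1/2}$ on the selected coordinates and zero elsewhere. ∎

### D. The Client Losses

A sample $\xi$ consists of independent coins $\xi_{e,b}\sim\mathrm{Ber}(p_e)$. Block $b$ of stage $e$ is *hidden* from client $k$ if $\ell_e=1$ or $b\equiv k\pmod2$. For a hidden block, put

$$\phi_{k,b}=h_k^1+(1-\xi_{e,b}/p_e)h_k^0,$$

where $0/0=0$. The clients from which the block is not hidden receive equal shares of $-\sum_{m\equiv b}\mathbb E\phi_{m,b}$ as their $\phi_{k,b}$. Define

$$
\chi_e=\Psi(t_e/\ell_e)\Big(1-\Psi\Big(\sum_{e'>e}\Psi(4t_{e'})\Big)\Big),\qquad
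F_k(\cdot\,;\xi)=F-\sum_{e\le E}\chi_e\langle\phi_{k,b}\rangle_e .
$$

The means $F_k=\mathbb EF_k(\cdot\,;\xi)$ average to $F$.

On the support of $\chi_e$, we have $t_e\ge\frac12$ and $t_{e'}\le\frac14$ for all $e'>e$. These supports are therefore disjoint. A nonnegative function with bounded second derivative satisfies $(\Psi')^2\le C\Psi$, so the first two derivatives of $\chi_e$ are bounded by $C$. It follows that $F_k-F$ and its first two derivatives are bounded by $C$.

For any block functions,

$$\|\nabla(\chi_e\langle\phi_b\rangle_e)\|^2\le C\langle\phi_b^2+\|\nabla\phi_b\|^2\rangle_e .$$

The two parity classes of clients differ in size by a factor of at most two, and $\mathbb E\phi_{k,b}=0$ when $\ell_e=1$. Lemma 3 and properties (b) and (c) now give

$$
\mathbb E\|\nabla F_k(z;\xi)-\nabla F_k(z)\|^2\le Cs,\qquad
\frac1K\sum_k\|\nabla F_k-\nabla F\|^2\le C\rho\,\mathbf 1\{t_{E+1}\le1\}. \tag{13}
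$$

### E. What a Query Can Reveal

Consider a query of client $k$ in epoch $e$. Call block $b$ of stage $e$ *exposed* if $\xi_{e,b}=1$ in some visible sample of that epoch. Let $V$ be the sum of the following subspaces:

- all stages before $e$, and the coordinate $t_e$;
- each block of stage $e$ that is exposed or is not hidden from $k$;
- the subspace $S_k$ of each remaining block of stage $e$.

Define $V^+$ in the same way, counting also the query's own sample, and let $P^+$ project onto $V^+$. These subspaces depend only on the coins.

If a response is visible to a later query, then its $V^+$ is contained in the later query's $V$. This is immediate across epochs and for a single client. Within an epoch, another client's response can be visible only if $\ell_e=1$, by (c). In that case all blocks are hidden and $S_k=\{0\}$, so the inclusion follows from transitivity of visibility.

By (a), the blocks are exposed independently, each with probability at most $\frac18$. Choose $B$ so large that, with probability at least $\frac34$, no query has more than $B/4$ exposed blocks. Put $\delta=2^{-\ell_{\max}-3}/\sqrt B$. On this event, every query satisfies

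$$
F_k(z;\xi)=F_k(P^+z;\xi)\quad\text{whenever }\operatorname{dist}(z,V)<\delta. \tag{14}
$$

To see this, note that $P^+z$ is also within distance $\delta$ of $V$. At both points, at least $B/4$ blocks are hidden and unexposed, and these have scaled coordinate $|u_{\ell_e}|\le\frac12$. Thus $y_e\le\frac34$ and $\Gamma_e=0$. All terms of later stages vanish, and $\chi_e=\Psi(t_e/\ell_e)$. By Lemma 3, each block of stage $e$ not wholly contained in $V^+$ contributes $f\circ P_k$. The remaining terms involve only coordinates in $V^+$, which proves (14).

### F. Rotation and Scaling

Let $d$ be the total number of coordinates, and let $U$ be a uniformly random $D\times d$ isometry. Define

$$
\psi(x)=x\Big(1-\Psi\Big(\frac{\|x\|^2}{2r_0^2}\Big)\Big),\qquad
\hat F_k(x;\xi)=F_k(U^\top\psi(x);\xi)+\frac{c_2}{4\ell_{\max}}\|x\|^2 .
$$

The map $\psi$ is the identity for $\|x\|\le r_0$ and satisfies $\|\psi\|^2\le2r_0^2$. Its first two derivatives are bounded by $C$ and $C/r_0$. For large $r_0$, the mean losses $\hat F_k$ are $C$-smooth, and (13) persists with the indicator evaluated at $U^\top\psi(x)$.

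Their average satisfies $\|\nabla\hat F(x)\|\ge c_2/2$ whenever $t_{E+1}\le1$ at $U^\top\psi(x)$. For $\|x\|\le r_0$, take the inner product with $Uw$ from Lemma 4. For $\|x\|>r_0$, the quadratic term dominates the bounded gradient of $F$.

Fix an algorithm, its seed, and coins for which (14) holds. Consider an auxiliary run in which $U^\top$ is replaced by $P^+U^\top$ in each response. By the inclusions of subsection E and induction, each query $x$ depends on $U$ only through its restriction to $V$. The same holds for the output, with $V=\{t_{E+1}=0\}$.

Given this restriction, $U$ is a uniformly random isometry from $V^\perp$ into $(UV)^\perp$. Therefore

$$\mathbb E\operatorname{dist}(U^\top\psi(x),V)^2\le\frac{2r_0^2d}{D-d}.$$

For large $D$, Markov's inequality and a union bound make all these distances smaller than $\delta$, with probability at least $\frac34$. By (14), the real and auxiliary runs then coincide. Overall, the output has $t_{E+1}<\delta$ with probability at least $\frac12$.

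Put $\varepsilon=\bar\varepsilon/A$. Translate the origin to $\Theta^0$, and rescale so that the smoothness is $G$ and the gradient threshold $c_2/2$ becomes $\sqrt{2\varepsilon}$. For a sufficiently large absolute $A$, (12) and (13) give the following.

- The initial gap to a common lower bound of the client losses is at most $C\varepsilon(1+\sum\ell_e)/G\le\Delta$.
- The variance is at most $C\varepsilon s\le\sigma^2$.
- The left side of (2) is at most $C\varepsilon\rho\le\gamma\varepsilon+\kappa^2$, and it vanishes unless $\|\nabla\mathcal L\|^2\ge2\varepsilon$.

Thus Assumptions 1–3 hold for every $U$. The expected error, averaged over $U$, is at least $\varepsilon$, so it is at least $\varepsilon$ for some fixed $U$. Letting $\bar\varepsilon$ increase to $\varepsilon_{\gamma/A}(\mathbf R)$ completes the proof. ∎

## Appendix E. Proofs of the Remaining Claims

### A. Matching of the Bounds

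Write $\pi^\gamma_\varepsilon$ to display the dependence on $\gamma$. By (5) and monotonicity, it suffices to show

$$\pi_\varepsilon^{\gamma/A}\le(1+\log_2A)\,\pi_{2\varepsilon}^\gamma$$

for $\varepsilon$ just above $\varepsilon_{\gamma/A}$. If the left side uses the logarithmic branch, this follows from $\log_2(2+y)\le(1+\log_2A)\log_2(2+y/A)$. This case applies whenever $\varepsilon_\gamma\le K\kappa^2$, since $\varepsilon_{\gamma/A}\le\varepsilon_\gamma$.

If the left side uses the linear branch, then $K\gamma\le A/2$ and $K\kappa^2\le\varepsilon/2$. Outside the excluded window, $K\gamma\le\frac14$. The right side then also uses the linear branch, and the inequality holds. ∎

### B. Proof of Corollary 1

The monotonicity of $\pi_\varepsilon(N)$ and $\pi_\varepsilon(N)/N$ gives

$$\min\{1,qR\}\,\pi_\varepsilon(I/q)\le\pi_\varepsilon(IR)\le(1+qR)\,\pi_\varepsilon(I/q).$$

On the event of Lemma 1, $\sum_j\pi_\varepsilon(IR_j)\asymp n\pi_\varepsilon(I/q)$ for all $\varepsilon$. So $\varepsilon_\gamma$ is of the order of the minimum of $G\Delta$ and the threshold for $\varepsilon n\pi_\varepsilon(I/q)\ge G\Delta$.

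That threshold is the largest of three, one for each entry of (4). The first two are $\sigma\sqrt{G\Delta/(KIT)}$ and $G\Delta/(IT)$.

For the logarithmic branch, write $\varepsilon=G\Delta/(nx)$ with $x\ge1$. The minimum inside the logarithm lies in $[1/(x\mu),2/\mu]$. The condition $\lambda\ge x$ holds if $x=1$ or $4^x\le1/\mu$, and fails if $x>\log_2(2+2/\mu)$. This branch therefore has a threshold of order $G\Delta/(n\log_2(2+1/\mu))$.

The linear branch can only lower the threshold, and it is unavailable if $K\gamma>\frac12$. If $K\gamma\le\frac14$, it is available once $\varepsilon$ is of order $K\kappa^2$. It then requires $\varepsilon$ of order $\min\{G\Delta/n,\sigma\sqrt{G\Delta/(IT)}\}$. The option $G\Delta/n$ is already covered by the logarithmic branch.

Combining the thresholds gives (7), and Theorem 3 gives both claims. ∎
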